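# The Cost of Converting Elementary Flux Modes into Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnston and Burton search for weakly reversible, deficiency zero translations of a reaction network by converting every elementary flux mode into a directed cycle. This can be impossible even under their hypotheses that the modes are 0/1 vectors and cover the reactions. It is always possible if reactions may be repeated, and we study how many reactions are then needed.

Suppose that a network with $r$ reactions satisfies these hypotheses and has a deficiency zero translation once $k$ cofactor species are deleted. We show that $r^2(8r+1)^k$ reactions suffice, whatever the stoichiometric coefficients. If every mode is connected in that translation, then $r(8r+1)^k$ suffice. We construct bimolecular networks for which, with $k$ fixed, the second bound is optimal up to a polylogarithmic factor. This lower bound applies to every weakly reversible, deficiency zero network whose flux cone maps linearly onto the given one. Without a bound on $k$, the cost can be $2^{\Theta(r)}$ for bimolecular networks of deficiency one.

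## 1 Introduction

A *chemical reaction network* (CRN) is a directed graph whose edges transform one combination of species into another. If the network is weakly reversible and has deficiency zero, then its steady state fluxes are sums of flows around directed cycles, and every positive mass-action steady state is complex-balanced [4, 8].

*Network translation* [10] carries this conclusion to other networks by shifting reactions without changing their net effect. It underlies a general method for parametrizing steady states [13]. Tonello and Johnston [18] and Johnston and Burton [12] compute translations by arranging the *elementary flux modes* into cycles. The method of [12] accepts a network when its modes are 0/1 vectors and cover the reactions, and we call such networks *admissible*. A search-based alternative is given in [7], and the method of [12] is the translation step of the recent package CRITERIA [19].

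Admissibility does not guarantee success. Consider the network

$$\emptyset\xrightarrow{r_1}X+Y,\quad \emptyset\xrightarrow{r_2}Y+Z,\quad \emptyset\xrightarrow{r_3}X+Z,\quad X\xrightarrow{r_4}\emptyset,\quad Y\xrightarrow{r_5}\emptyset,\quad Z\xrightarrow{r_6}\emptyset. \tag{1}$$

Its modes are $\{r_1,r_4,r_5\}$, $\{r_2,r_5,r_6\}$ and $\{r_3,r_4,r_6\}$, and it has no deficiency zero translation (Example 2). If $r_6$ may be used twice, however, all three modes become cycles of a network with seven reactions:

$$\begin{gathered}\emptyset\xrightarrow{r_1}X+Y\xrightarrow{r_4}Y\xrightarrow{r_5}\emptyset,\qquad \emptyset\xrightarrow{r_2}Y+Z\xrightarrow{r_6}Y\xrightarrow{r_5}\emptyset,\\ Y\xrightarrow{r_3}X+Y+Z\xrightarrow{r_6}X+Y\xrightarrow{r_4}Y.\end{gathered} \tag{2}$$

Each positive steady state of (1) is complex-balanced in (2) once the rate constant of $r_6$ is suitably divided between its copies.

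In this paper, we ask how far such repairs can extend the approach of [12]. Our upper bounds use only repetition. Our lower bounds allow any weakly reversible, deficiency zero network, on any species, whose flux cone maps linearly onto the original one. The main parameter is the number $k$ of *cofactors*, that is, species whose deletion leaves a network with a deficiency zero translation. For admissible networks with $r$ reactions we prove the following.

1. At most $r^2(8r+1)^k$ reactions are needed. At most $r(8r+1)^k$ are needed if every mode is connected in the cofactor-free translation (Theorem 7).
2. For every $k\ge1$, there are arbitrarily large bimolecular networks with connected modes which need at least $\big(10^{-6}r/((k+1)^2\ln^2r)\big)^{k+1}$ reactions (Theorem 11).
3. There are bimolecular networks of deficiency one, with $k$ unbounded, which need $2^{\Theta(r)}$ reactions (Theorem 12).

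For fixed $k$, the optimal exponent of $r$ is therefore exactly $k+1$ when the modes are connected. In general we only place it between $k+1$ and $k+2$.

The closest earlier work that we know is that of Fiorini and Pashkovich [6] on linear images of source-to-sink flow polytopes. In the spirit of Jerrum and Snir [9], they prove a $2^{\Omega(n)}$ bound for the perfect matchings of $K_{n,n}$, which have $n^2$ coordinates. Lemma 9 adapts their reduction to nonnegative maps, and Theorem 12 adapts their counting argument to cones and expanders.

The first two results need further ideas. The usual dynamic programming formulation [15] has a size that depends on the coefficients, and we remove this dependence by a separation property of admissible networks (Lemma 6). For the lower bound, the difficulty is that cycles have no common starting point. Cutting a cycle in two places loses a square root, as it does for tail-biting trellises in coding theory [1]. We design a network whose cycles can be cut in logarithmically many places, with each cut imposing $k$ new conditions.

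Section 2 recalls the terminology. Section 3 proves the upper bounds and a normal form, and Section 4 gives the two families of examples. Section 5 lists what remains open. Appendix A interprets the results in terms of steady states.

We use the following notation:

- $\|\cdot\|$ is the $\ell^1$ norm.
- $\mathbf 1_A$ is the indicator vector of a set or element $A$.
- A vector $x$ is *supported in* $e$ if $e_j=0$ implies $x_j=0$.

## 2 Background

### 2.1 Chemical Reaction Networks

A CRN $\mathcal N$ has $m$ species, a set of *complexes* in $\mathbb Z^m_{\ge0}$, and *reactions* $r_j=y_{s(j)}\to y_{p(j)}$, $j=1,\dots,r$. These form a directed graph without isolated vertices. We allow parallel edges and loops, since translating reactions and deleting species can create them. The network is *bimolecular* if $\|y\|\le2$ for each complex $y$. It is *weakly reversible* if every reaction lies on a directed cycle. Directed cycles never repeat a vertex.

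The *stoichiometric matrix* $\Gamma$ has columns $\Gamma_j=y_{p(j)}-y_{s(j)}$. It factors as $\Gamma=YI_a$, where the columns of $Y$ are the complexes and $I_a$ is the incidence matrix. The *deficiency* is $\dim(\ker Y\cap\operatorname{im}I_a)$. It is zero exactly when $\ker\Gamma=\ker I_a$.

A *structural translation* of $\mathcal N$ is a CRN with the same matrix $\Gamma$ [12]. It is obtained by adding a *translation complex* $\alpha_j\in\mathbb Z^m$ to both sides of each $r_j$.

### 2.2 Elementary Flux Modes

**Definition 1.** The *flux cone* of $\mathcal N$ is $K=\ker\Gamma\cap\mathbb R^r_{\ge0}$. The *elementary flux modes*, or *modes*, are the generators of its extreme rays. The network is *admissible* if every extreme ray contains a 0/1 vector (the modes are *unitary*) and $K$ contains a strictly positive vector (the modes *cover* the reactions).

The modes are the nonzero vectors of $K$ with minimal support. For admissible networks we scale them to be 0/1 vectors and identify them with their supports. The corresponding cones are the *2-level cones* of polyhedral combinatorics [5].

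If the deficiency is zero, then $K$ is the cone of nonnegative circulations and the modes are the directed cycles. If the network is also weakly reversible, these cycles span $\ker I_a$. We refer to [17] for standard facts about polyhedra and flows.

**Example 2.** In (1), the fluxes of $r_1,r_2,r_3$ can be any nonnegative numbers, and they determine the others. This gives the three stated modes, so (1) is admissible. The vector $(1,1,-1,0,2,0)$ has minimal support in $\ker\Gamma$. Vectors of minimal support in the kernel of an incidence matrix are multiples of $\{0,\pm1\}$ vectors. Hence (1) has no structural translation of deficiency zero.

## 3 Main Results

### 3.1 Repeated Translations and Extensions

**Definition 3.** A *repeated translation* of $\mathcal N$ replaces each $r_j$ by finitely many copies $y_{s(j)}+\alpha\to y_{p(j)}+\alpha$, with at least one copy for each $j$. Let $\Pi$ be the linear map which adds the fluxes of the copies of each reaction. The repeated translation is *complete* if it is weakly reversible and every mode of $\mathcal N$ is a positive multiple of $\Pi\mathbf 1_C$ for a directed cycle $C$. We write $\operatorname{rep}(\mathcal N)$ for the least number of reactions in a complete repeated translation.

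**Definition 4.** An *extension* of $\mathcal N$ is a weakly reversible, deficiency zero CRN on any species, with flux cone $K'$, together with a linear map $\Pi$ such that $\Pi K'=K$. We write $\operatorname{ext}(\mathcal N)$ for the least number of reactions in an extension.

Take a complete repeated translation and replace each complex by a new species of its own. The result is weakly reversible and has deficiency zero. The reaction vectors around a cycle sum to zero, so $\Pi K'\subseteq K$, and completeness gives equality. An admissible network also has a complete repeated translation with a separate cycle for each mode. For admissible networks, therefore,

$$\operatorname{ext}(\mathcal N)\le\operatorname{rep}(\mathcal N)\le r2^r. \tag{3}$$

**Definition 5.** A *backbone of order $k$* for $\mathcal N$ is a directed graph $G$ without isolated vertices, whose edges are $r_1,\dots,r_r$ and whose incidence matrix $I_G$ satisfies

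$$\ker\Gamma\subseteq\ker I_G,\qquad \dim\ker I_G-\dim\ker\Gamma\le k.$$

A mode is *connected* if its edges form a connected subgraph of $G$.

Suppose that deleting $k$ species leaves a network with a deficiency zero structural translation. The graph of that translation is a backbone of order $k$, because only $k$ rows of $\Gamma$ have been removed.

### 3.2 Main Theory

We first show that an integer vector cannot come close to the kernel of an admissible network without lying in it.

**Lemma 6.** *Let $L\subseteq\mathbb R^r$ be a subspace containing a strictly positive vector. Suppose that every extreme ray of $K=L\cap\mathbb R^r_{\ge0}$ contains a 0/1 vector. Then*

$$\|z-y\|\ge1\qquad\text{for all } z\in\mathbb Z^r\setminus L,\ y\in L.$$

*Proof.* We again call the 0/1 generators modes. We use the standard observation that every integer vector of $L$ is an integer combination of modes. To see this, add a multiple of the sum of all modes to make the vector nonnegative. If the result is nonzero, its support contains a mode. Subtract that mode and repeat.

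We proceed by induction on $r$. For $r=1$ we have $L=\mathbb R$, and there is nothing to prove. Let $r\ge2$.

*Case 1: for some $j$, the inequality $x_j\ge0$ follows on $L$ from the inequalities $x_i\ge0$, $i\ne j$.* By Farkas' lemma there are $\lambda_i\ge0$ such that

$$\varphi(x)=x_j-\sum_{i\ne j}\lambda_ix_i$$

vanishes on $L$. Evaluating $\varphi$ on a mode containing $i$ shows that $\lambda_i\le1$.

Let a prime denote deletion of coordinate $j$. This operation maps $L$ bijectively onto $L'$ and $K$ onto $L'\cap\mathbb R^{r-1}_{\ge0}$. Thus $L'$ satisfies the hypotheses, and its modes are the images of those of $L$.

If $z'\notin L'$, induction gives $\|z-y\|\ge\|z'-y'\|\ge1$. If $z'\in L'$, the observation applied to $L'$ gives an integer vector $\hat z\in L$ with $\hat z'=z'$. Then $\varphi(z-y)=z_j-\hat z_j$ is a nonzero integer. The coefficients of $\varphi$ lie in $[-1,1]$, so $\|z-y\|\ge1$.

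*Case 2: there is no such $j$.* For every $j$, some vector of $L$ is negative in coordinate $j$ and nonnegative elsewhere. Adding a suitable multiple of a strictly positive vector gives a vector of $L$ which vanishes in coordinate $j$ and is positive elsewhere. Hence $L_j=\{x\in L:x_j=0\}$, viewed in $\mathbb R^{r-1}$, contains a strictly positive vector. Its nonnegative cone is a face of $K$, so $L_j$ satisfies the hypotheses.

Take a strictly positive $p\in L$. The function $t\mapsto\|z-y-tp\|$ is piecewise linear and tends to infinity in both directions, so it attains its minimum at a breakpoint. After replacing $y$ by the corresponding $y+tp$, we may assume that $y_j=z_j$ for some $j$. Choose a mode $e$ with $e_j=1$. The induction hypothesis for $L_j$, applied to $z-z_je$ and $y-z_je$, gives the result. ∎

**Theorem 7.** *Let $\mathcal N$ be an admissible CRN with $r$ reactions and a backbone $G$ of order $k$. Then*

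$$\operatorname{rep}(\mathcal N)\le r^2(8r+1)^k.$$

*If every mode is connected in $G$, then $\operatorname{rep}(\mathcal N)\le r(8r+1)^k$.*

*Proof.* Since $\ker I_G$ contains a strictly positive vector, each component of $G$ is strongly connected. In particular, $G$ has at most $r$ vertices. For vertices $s,v$ and $t\ge0$, define

$$P_t(s,v)=\{\Gamma x: x\in\mathbb Z^r_{\ge0},\ \|x\|\le t,\ I_Gx=\mathbf 1_v-\mathbf 1_s\}.$$

We claim that

$$|P_{2r}(s,v)|\le(8r+1)^k. \tag{4}$$

Suppose that the set is nonempty, and fix one of the vectors $x_0$ in its definition. For every such vector $x$, the difference $x-x_0$ lies in $\ker I_G$ and has norm at most $4r$. Give $\ker I_G/\ker\Gamma$ the quotient norm. This space has dimension at most $k$. By Lemma 6, different values of $\Gamma x$ give points at distance at least one. The open balls of radius $1/2$ about these points are disjoint and lie in a ball of radius $4r+1/2$. Comparing volumes proves (4).

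Given a set $V_0$ of vertices of $G$, we build a network as follows. For each reaction $r_j$, let $v$ be its tail in $G$, and include the copy $y\to y+\Gamma_j$ for every

$$y\in\bigcup_{s\in V_0}P_{2r}(s,v).$$

Discard the edges which lie on no directed cycle, and any isolated vertices. The result is weakly reversible. A common shift, which we suppress, makes all complexes nonnegative.

For the first bound, let $V_0$ contain all vertices. By (4) there are at most $r^2(8r+1)^k$ edges. A mode $e$ is a 0/1 circulation of $G$, so it is an edge-disjoint union of directed cycles. List its reactions by traversing these cycles one after another. Let $x$ be the indicator vector of the reactions listed before $r_j$. Then $\Gamma x\in P_{2r}(s,v)$, where $s$ is the starting vertex of the current cycle and $v$ is the tail of $r_j$.

The points $\Gamma x$ therefore form a closed walk which uses one copy of each reaction of $e$. No nonempty proper subset of $e$ has reaction vectors summing to zero, so this walk is a directed cycle. Since the modes cover the reactions, every reaction retains a copy. The repeated translation is thus complete.

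For the second bound, let $V_0$ contain one root from each component of $G$. The set $P_{2r}(s,v)$ is empty unless $s$ and $v$ lie in the same component, so there are at most $r(8r+1)^k$ edges. List a connected mode along a closed Euler trail. Let $\tau$ be the indicator vector of a directed path from the root to the start of the trail. The preceding argument applies with $\tau+x$ in place of $x$. ∎

**Remark 8.** The unitary hypothesis cannot be dropped. The network $\emptyset\to\mu Z$, $Z\to\emptyset$ has two reactions and a backbone of order one. Its only mode is $(1,\mu)$, so every complete repeated translation has at least $\mu+1$ reactions.

Our lower bounds rely on the following normal form, which is a version for cones of an argument in [6].

**Lemma 9.** *Let $\mathcal N'$ be a weakly reversible, deficiency zero CRN with $M$ reactions and flux cone $K'$. Let $\Pi$ be linear with $\Pi K'\subseteq K$. Then $\mathcal N'$ has at most $M$ vertices. Moreover, there are labels $\pi_\varepsilon\in\mathbb R^r_{\ge0}$ on its edges and $w_u\in\mathbb R^m$ on its vertices with the following properties.*

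1. *If $x$ is the sum of the edge labels along a directed walk from $u$ to $v$, then $\Gamma x=w_v-w_u$.*
2. *If a mode $e$ lies in $\Pi K'$, then the edge labels of some directed cycle sum to a positive multiple of $e$. In particular, they are all supported in $e$.*

*Proof.* Every vertex is the tail of an edge, which gives the vertex count.

Regard row $i$ of $\Pi$ as a length function on the edges. Directed cycles have nonnegative length, since $K\subseteq\mathbb R^r_{\ge0}$. Adding the differences of a shortest path potential therefore makes every edge length nonnegative, without changing the length of any cycle. Doing this for each $i$ gives $\pi_\varepsilon\ge0$ with $\sum_{\varepsilon\in C}\pi_\varepsilon=\Pi\mathbf 1_C$ for all directed cycles $C$.

The linear map $\mathbf 1_\varepsilon\mapsto\Gamma\pi_\varepsilon$ vanishes on directed cycles. These span the kernel of the incidence matrix of $\mathcal N'$, so the map factors through that matrix. This gives the vectors $w_u$ and property 1.

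Finally, a mode in $\Pi K'$ is a nonnegative combination of the vectors $\Pi\mathbf 1_C\in K$. It generates an extreme ray, so it is a positive multiple of one of them. ∎

### 3.3 Computing Repeated Translations

Given $\Gamma$ and a backbone of fixed order $k$, the networks in Theorem 7 can be constructed in polynomial time, without listing the modes.

We have $P_0(s,s)=\{0\}$, and $P_0(s,v)=\emptyset$ for $s\ne v$. Removing one reaction from $x$ gives the recurrences

$$P_t(s,v)=\bigcup_{r_j:\,v'\to v}\big(P_{t-1}(s,v')+\Gamma_j\big)\qquad(s\ne v),$$

$$P_t(s,s)=\{0\}\cup\bigcup_{r_j:\,v'\to v''}\big(P_{t-1}(v'',v')+\Gamma_j\big).$$

The first union runs over the edges of $G$ entering $v$, and the second over all edges of $G$. We iterate up to $t=2r$, and (4) bounds the size of every set that occurs. We then insert the copies and keep those whose ends lie in the same strongly connected component.

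## 4 Examples

### 4.1 Example: Shuttle Model

Let $k\ge1$, and let $n\ge4$ be a multiple of $k+1$. For $j\in\mathbb Z_n$, write $[j]\in\{0,\dots,k\}$ for its residue modulo $k+1$. Consider the bimolecular network

$$\mathcal N_{n,k}:\qquad E_j\to E_{j+1},\qquad F_j\to F_{j+1},\qquad E_j+Z_{[j]}\rightleftharpoons F_j\qquad(j\in\mathbb Z_n),$$

where $Z_0=\emptyset$. A carrier moves through $n$ states, either empty ($E_j$) or full ($F_j$). In state $j$ it can exchange its load with the pool $Z_{[j]}$. There are $r=4n$ reactions. Deleting $Z_1,\dots,Z_k$ leaves a weakly reversible network whose complexes are single species. That network has deficiency zero, and we use it as the backbone.

For $x\in\mathbb R^{r}$, let $x^E_j,x^F_j,x^+_j,x^-_j$ be the fluxes of $E_j\to E_{j+1}$, of $F_j\to F_{j+1}$, of binding, and of release. Then

$$\begin{aligned}(\Gamma x)_{E_j}&=x^E_{j-1}-x^E_j-x^+_j+x^-_j,\\ (\Gamma x)_{F_j}&=x^F_{j-1}-x^F_j+x^+_j-x^-_j,\\ (\Gamma x)_{Z_p}&=\textstyle\sum_{[j]=p}(x^-_j-x^+_j),\qquad p=1,\dots,k.\end{aligned}$$

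We call the vector $h$ with $h_j=x^E_j+x^F_j$ the *profile* of $x$. Define linear forms on species space by

$$D_j(w)=w_{E_j}+w_{F_j},\qquad Q_p(w)=w_{Z_p}+\sum_{[j]=p}w_{F_j}\quad(p=1,\dots,k).$$

The binding and release terms cancel in both forms, which gives

$$D_j(\Gamma x)=h_{j-1}-h_j,\qquad Q_p(\Gamma x)=\sum_{[j]=p-1}x^F_j-\sum_{[j]=p}x^F_j. \tag{5}$$

For a string $a\in\{0,1\}^{\mathbb Z_n}$, let $e(a)$ be the 0/1 vector with

$$x^F_j=a_j,\quad x^E_j=1-a_j,\quad x^+_j=\max(a_j-a_{j-1},0),\quad x^-_j=\max(a_{j-1}-a_j,0).$$

This is a directed cycle of the backbone. We call $a$ *balanced* if the $k+1$ sums $\sum_{[j]=p}a_j$ are equal.

**Lemma 10.** *The modes of $\mathcal N_{n,k}$ are the $n$ binding–release pairs and the vectors $e(a)$ with $a$ balanced. The network is admissible, and all its modes are connected.*

*Proof.* By (5), the profile of $x\in K$ is a constant $t$. If $t=0$, then $x$ is a nonnegative combination of binding–release pairs. The remaining modes correspond to the vertices of the slice $t=1$.

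On this slice, eliminate $x^E_j=1-x^F_j$. The remaining equations describe circulations in a graph with a node for each state and each pool $0,\dots,k$. Here $x^F_j$ flows from state $j$ to state $j+1$, while $x^+_j$ flows from pool $[j]$ to state $j$ and $x^-_j$ flows back. Conservation at pool $0$ follows from conservation at the other nodes. The bounds are $0\le x^F_j\le1$ and $x^\pm_j\ge0$.

Incidence matrices are totally unimodular, so every vertex has $x^F=a$ for some 0/1 string $a$. Minimality of the support gives $\min(x^+_j,x^-_j)=0$. Hence $x=e(a)$, and $a$ is balanced by (5).

Conversely, the listed vectors lie in $K$. They are cycles of the backbone, so they are connected and have minimal support. The pairs and the two constant strings cover all reactions. ∎

**Theorem 11.** *Let $k\ge1$, let $n\ge4$ be a multiple of $k+1$, and put $r=4n$. Then*

$$\left(\frac{10^{-6}\,r}{(k+1)^2\ln^2r}\right)^{k+1}\le\operatorname{ext}(\mathcal N_{n,k})\le\operatorname{rep}(\mathcal N_{n,k})\le r(8r+1)^k.$$

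*Proof.* The upper bounds follow from (3), Theorem 7 and Lemma 10. For the lower bound, take an extension with $M$ reactions, labelled as in Lemma 9. Set

$$N=\frac n{k+1},\qquad q=\lceil\ln n\rceil,\qquad J=\lceil81(k+1)\ln n\rceil,\qquad b=16qJ,\qquad\rho=\frac N{3b}.$$

We will prove that

$$M\ge(\rho/8)^{k+1}. \tag{6}$$

This implies the theorem, because $\rho/8=r/(1536(k+1)qJ)$, $q\le2\ln r$ and $J\le82(k+1)\ln r$. We may assume that $\rho\ge1$ and $M\le n^{k+1}$, since (6) is immediate otherwise.

**Step 1: A random string.** Divide the positions $0,\dots,n-1$ into $b$ intervals, called *blocks*. Each block consists of $\lfloor N/b\rfloor$ or $\lceil N/b\rceil$ full periods of length $k+1$, so it has at most $2n/b$ positions.

For each block $\beta$ and residue $p$, choose $\theta_{\beta,p}$ independently and uniformly from $[1/3,2/3]$. Given these biases, choose the bits independently, with $\Pr(a_j=1)=\theta_{\beta,[j]}$ for $j\in\beta$. The restrictions of $a$ to different blocks are independent.

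Let $c_{\beta,p}$ count the ones of residue $p$ in $\beta$. These counts are mutually independent. If $\beta$ has $\nu$ periods, then for $0\le i\le\nu$,

$$\Pr(c_{\beta,p}=i)\le3\int_0^1\binom\nu i\theta^i(1-\theta)^{\nu-i}\,d\theta=\frac3{\nu+1}\le\frac1\rho. \tag{7}$$

The $k+1$ totals $\sigma_p=\sum_\beta c_{\beta,p}$ are independent and identically distributed on $\{0,\dots,N\}$. By convexity,

$$\Pr(a\text{ is balanced})=\sum_{i=0}^N\Pr(\sigma_0=i)^{k+1}\ge(N+1)^{-k}\ge n^{-k}. \tag{8}$$

**Step 2: Exceptional strings.** For vertices $u,v$ of the extension, call $j$ a *jump* of $(u,v)$ if $D_j(w_v-w_u)\ne0$. Call $a$ *exceptional* if one of the following holds:

- **(X1)** Some label $\pi_\varepsilon$ is supported in $e(a)$, and its profile has at least $J$ nonzero entries.
- **(X2)** Some pair $(u,v)$ with at least $J$ jumps satisfies $w_v-w_u=\Gamma x$ for a vector $x$ supported in $e(a)$.

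We bound the probabilities conditionally on the biases. For a fixed edge, (X1) prescribes at least $J$ bits, so it has probability at most $(2/3)^J$.

Now fix a pair $(u,v)$ with at least $J$ jumps, and let $j$ be one of them. If $a_{j-1}=a_j=0$, then no reaction of $e(a)$ involves $F_j$. If $a_{j-1}=a_j=1$, then none involves $E_j$. At least one of these two coordinates of $w_v-w_u$ is nonzero. Hence (X2) for this pair forbids a particular value of $(a_{j-1},a_j)$, and that value has probability at least $1/9$. We can select at least $J/3$ jumps whose sets $\{j-1,j\}$ are disjoint. The probability for this pair is therefore at most $(8/9)^{J/3}$.

Both bounds are at most $\exp(-J/27)\le n^{-3k-3}$. It follows that

$$\Pr(a\text{ is exceptional})\le(M+M^2)\,n^{-3k-3}\le2n^{-k-1}\le\tfrac12n^{-k}.$$

Call $a$ *good* if it is balanced and not exceptional. By (8),

$$\Pr(a\text{ is good})\ge\tfrac12n^{-k}. \tag{9}$$

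**Step 3: Triangular tuples.** For vertices $u,v$ in the same component, let $h^{uv}\in\mathbb R^n$ be the unique vector with

$$h^{uv}_{j-1}-h^{uv}_j=D_j(w_v-w_u)\ \text{ for all }j,\qquad\min_jh^{uv}_j=0.$$

It exists by (5), applied to the labels along a path from $u$ to $v$.

Consider a tuple $(u_0,\dots,u_q)$ of vertices in one component, and write $h^i=h^{u_0u_i}$. Call the tuple *triangular* if there are blocks $\beta_1,\dots,\beta_q$ such that, for $1\le i\le q$, the vector $h^i$ is a positive constant on $\beta_i$ and vanishes on $\beta_{i+1},\dots,\beta_q$. These blocks are necessarily distinct. Say that the tuple *fits* $a$ if

$$\sum_{[j]=p-1}h^i_ja_j-\sum_{[j]=p}h^i_ja_j=Q_p(w_{u_i}-w_{u_0})\qquad(1\le i\le q,\ 1\le p\le k). \tag{10}$$

Fix a triangular tuple and its blocks. First reveal the bits outside these blocks, and then reveal $\beta_1,\dots,\beta_q$ in order. The equations with index $i$ do not involve the later blocks. Given everything revealed before $\beta_i$, they prescribe the $k$ differences $c_{\beta_i,p-1}-c_{\beta_i,p}$. Given also $c_{\beta_i,0}$, they prescribe the other $k$ counts in $\beta_i$. By (7), they hold with conditional probability at most $\rho^{-k}$. Thus

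$$\Pr(\text{a fixed triangular tuple fits }a)\le\rho^{-kq}. \tag{11}$$

**Step 4: Each good string is fitted by at least $\rho^q$ triangular tuples.** Let $a$ be good. By Lemmas 9 and 10, there is a directed cycle $v_0,v_1,\dots,v_\ell=v_0$ whose labels sum to a positive multiple of $e(a)$. Let $x^t$ be the sum of its first $t$ labels, let $g^t$ be the profile of $x^t$, and let $s_t$ be the number of nonzero entries of $g^t$.

The profiles are nondecreasing in $t$, with $s_0=0$ and $s_\ell=n$. Since (X1) fails, $s_t-s_{t-1}<J$. Since (X2) fails and $\Gamma x^t=w_{v_t}-w_{v_0}$, equation (5) shows that each $g^t$ is nonconstant on fewer than $J$ blocks.

Put $d=\lfloor n/(2q)\rfloor$. From $n=48(k+1)qJ\rho$ and $\rho\ge1$ we obtain

$$d\ge\frac n{4q},\qquad\left\lfloor\frac dJ\right\rfloor\ge\frac n{8qJ}\ge\rho.$$

Any $J$ consecutive integers in $[1,n]$ include some $s_t$. Hence, for each $i=1,\dots,q$, there are at least $\rho$ choices of $t_i$ with

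$$(2i-1)d\le s_{t_i}<2id.$$

Make any such choices and put $t_0=0$. Then $0<t_1<\dots<t_q<\ell$. The cycle does not repeat a vertex, so different choices give different tuples $(v_{t_0},\dots,v_{t_q})$. We show that each of these tuples fits $a$ and is triangular.

Since $s_{t_i}<n$, the profile $g^{t_i}$ has minimum zero. It therefore equals $h^i$. Since $x^{t_i}$ is supported in $e(a)$, its flux on $F_j\to F_{j+1}$ is $h^i_ja_j$. Equation (10) now follows from (5).

There are at least $d$ positions where $g^{t_i}$ is positive and $g^{t_{i-1}}$ is zero. They meet at least $db/(2n)\ge b/(8q)=2J$ blocks. On at least one of these blocks both profiles are constant, and we call it $\beta_i$. Then $g^{t_i}$ is a positive constant on $\beta_i$, while $g^{t_{i-1}}$ and all earlier profiles vanish there. The tuple is therefore triangular.

**Step 5: Double counting.** There are at most $M^{q+1}$ tuples. We estimate the expected number of triangular tuples which fit $a$, from above by (11) and from below by (9) and Step 4. This gives

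$$M^{q+1}\rho^{-kq}\ge\tfrac12n^{-k}\rho^q.$$

Since $2n^kM\le n^{2(k+1)}$, it follows that $M^q\ge\rho^{(k+1)q}\,n^{-2(k+1)}$. Finally, $n^{2/q}\le\exp(2)<8$, so taking $q$th roots proves (6). ∎

### 4.2 Example: Exchange Model

We now show that a bound on the deficiency cannot replace the bound on the number of cofactors. We use three published results.

- There are infinitely many simple 64-regular bipartite graphs whose biadjacency matrix has second largest singular value at most $2\sqrt{63}<16$ [14].
- An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$ [2, 3].
- A square 0/1 matrix with row sums $d_1,\dots,d_n$ has permanent at most $\prod_i\frac{d_i+1}2$ [16].

Let $H$ be one of these graphs, with each side indexed by $\mathbb Z_n$. Consider the bimolecular network

$$\mathcal N_H:\qquad A_i+B_i\to B_j+A_{j+1}\qquad\text{for each edge }(i,j)\text{ of }H.$$

It has $r=64n$ reactions. Its reaction graph is $H$, directed from one side to the other, and this graph is connected by the singular value bound.

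**Theorem 12.** *The network $\mathcal N_H$ is admissible and has deficiency one. Let $K'$ be the flux cone of a weakly reversible, deficiency zero CRN with $M$ reactions, and let $\Pi$ be linear with $\Pi K'\subseteq K$. Then the fraction of the modes of $\mathcal N_H$ which lie in $\Pi K'$ is at most*

$$2M^2(22/23)^{r/64}.$$

*Consequently, $\operatorname{ext}(\mathcal N_H)$ and $\operatorname{rep}(\mathcal N_H)$ are both $2^{\Theta(r)}$.*

*Proof.* Each species occurs in exactly one source complex and one product complex, and these occurrences link the $2n$ complexes in a single ring. Hence $\ker Y$ is spanned by the vector $\lambda$ which is $-1$ on sources and $+1$ on products. The all-ones flux satisfies $I_ax=64\lambda$. It follows that the deficiency is one and that $K$ contains a strictly positive vector.

A nonnegative $x$ lies in $K$ exactly when its sums at all vertices of $H$ are equal. By Birkhoff's theorem, the modes are the perfect matchings of $H$, so $\mathcal N_H$ is admissible. There are at least $64^nn!/n^n\ge23^n$ modes.

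Take a matching $e\in\Pi K'$ and the cycle given by Lemma 9. Suppose first that some label on the cycle has at least $n/3$ nonzero entries. A fixed label of this kind is supported in at most $64^{2n/3}=16^n$ matchings. This case accounts for at most $16^nM$ modes.

Otherwise, some segment of the cycle, from $u$ to $v$, has a label sum $x$ with $\alpha n$ nonzero entries, where $1/3\le\alpha\le2/3$. The equation $YI_ax=w_v-w_u$ determines $I_ax$ up to a multiple of $\lambda$. The outflows of $x$ at the sources have minimum zero, and this fixes the multiple. Thus $(u,v)$ determines the set $S$ of sources and the set $T$ of products used by $x$. Both sets have size $\alpha n$, and $e$ matches $S$ onto $T$.

Split the indicator vectors of $S$, $T$ and their complements into constant and mean-zero parts. The singular value bound shows that the number of edges of $H$ in $(S\times T)\cup(S^c\times T^c)$ is at most

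$$64\big(\alpha^2+(1-\alpha)^2\big)n+32\alpha(1-\alpha)n=\big(64-96\alpha(1-\alpha)\big)n<43n.$$

By [16] and the inequality of arithmetic and geometric means, these edges contain at most $22^n$ perfect matchings. There are at most $M^2$ pairs $(u,v)$.

In total, $\Pi K'$ contains at most $16^nM+22^nM^2\le2M^2\,22^n$ modes, which gives the stated fraction. An extension must therefore have $M\ge2^{-1/2}(23/22)^{r/128}$. The upper bound is (3). ∎

**Remark 13.** Johnston and Burton propose studying translations which convert only some modes into cycles [12, Section 5]. Given a structural translation of $\mathcal N_H$, keep its edges on directed cycles and replace its complexes by new species. Theorem 12 applies with $M\le r$. Every structural translation of $\mathcal N_H$ therefore converts only an exponentially small fraction of the modes.

## 5 Conclusions

Repeating reactions extends the conversion of modes into cycles, at polynomial cost, to every admissible network with a fixed number $k$ of cofactors. For connected modes the worst-case cost is $r^{k+1}$ up to polylogarithmic factors. Auxiliary species and arbitrary linear maps do not lower this exponent. When $k$ is unbounded, the cost is exponential already at deficiency one.

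We note one open question and one limit on the scope of these results.

1. For admissible networks with disconnected modes, we have not decided where the exponent lies between $k+1$ and $k+2$. The extra factor in Theorem 7 comes from recording the vertex at which the current cycle began.
2. Our lower bounds concern representations of the flux cone by cycles. The split translations of Johnston [11] change the reaction vectors and do not preserve modes. The bounds do not apply to them, or to other ways of parametrizing steady states.

## References

[1] A. R. Calderbank, G. D. Forney, and A. Vardy. Minimal tail-biting trellises: the Golay code and more. *IEEE Trans. Inform. Theory*, 45, 1999.

[2] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 42, 1981.

[3] D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 29, 1981.

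[4] M. Feinberg. Complex balancing in general kinetic systems. *Arch. Ration. Mech. Anal.*, 49, 1972.

[5] S. Fiorini, M. Macchia, and K. Pashkovich. Bounds on the number of 2-level polytopes, cones and configurations. arXiv:1806.06011.

[6] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Math. Program.*, 153, 2015. arXiv:1306.3119.

[7] H. Hong, B. S. Hernandez, J. Kim, and J. K. Kim. Computational translation framework identifies biochemical reaction networks with special topologies and their long-term dynamics. arXiv:2212.01171.

[8] F. Horn. Necessary and sufficient conditions for complex balancing in chemical kinetics. *Arch. Ration. Mech. Anal.*, 49, 1972.

[9] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29, 1982.

[10] M. D. Johnston. Translated chemical reaction networks. *Bull. Math. Biol.*, 76, 2014.

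[11] M. D. Johnston. Analysis of mass-action systems by split network translation. arXiv:2104.03454.

[12] M. D. Johnston and E. Burton. Computing weakly reversible deficiency zero network translations using elementary flux modes. arXiv:1808.09059.

[13] M. D. Johnston, S. Müller, and C. Pantea. A deficiency-based approach to parametrizing positive equilibria of biochemical reaction systems. *Bull. Math. Biol.*, 81, 2019. arXiv:1805.09295.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 182, 2015.

[15] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38, 1990.

[16] H. Minc. Upper bounds for permanents of (0,1)-matrices. *Bull. Amer. Math. Soc.*, 69, 1963.

[17] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

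[18] E. Tonello and M. D. Johnston. Network translation and steady state properties of chemical reaction systems. *Bull. Math. Biol.*, 80, 2018.

[19] E. J. V. Villejo, A. A. de los Reyes V, and B. S. Hernandez. CRITERIA: A network decomposition and elementary flux mode translation-based tool for computing equilibria of biochemical systems. arXiv:2604.20683.

## A Appendix: Complex-Balanced Steady States

Under mass-action kinetics, reaction $r_j$ has rate $\kappa_jc^{y_{s(j)}}$ at the concentration vector $c$, where $\kappa_j>0$. Given a repeated translation, a *division* of the rate constants writes each $\kappa_j$ as a sum of positive constants, one for each copy of $r_j$. Every copy keeps the monomial $c^{y_{s(j)}}$, so the differential equations are unchanged. We call $c$ *complex-balanced* for the division if the rates of the copies form a circulation.

**Proposition 14.** *Suppose that the modes of $\mathcal N$ cover its reactions. A weakly reversible repeated translation is complete if and only if, for all rate constants, each positive steady state is complex-balanced for some division. The division may depend on the steady state.*

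*Proof.* Let $K'$ be the cone of nonnegative circulations of the repeated translation. Then $\Pi K'\subseteq K$. Since the modes generate the extreme rays of $K$, completeness is equivalent to $\Pi K'=K$.

By weak reversibility, the relative interior of $K'$ consists of the strictly positive circulations. A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence a positive steady state is complex-balanced for some division exactly when its vector of rates lies in the relative interior of $\Pi K'$.

As the rate constants vary, the rate vectors of positive steady states are exactly the strictly positive vectors $x\in K$. Indeed, any such $x$ is attained at $c=(1,\dots,1)$ with $\kappa=x$. By the covering hypothesis, these vectors form the relative interior of $K$. Both cones are closed and $\Pi K'\subseteq K$, so the relative interior of $K$ lies in that of $\Pi K'$ if and only if the cones are equal. ∎

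Thus, for admissible networks, $\operatorname{rep}(\mathcal N)$ is the least size of a weakly reversible repeated translation in which every positive steady state can be made complex-balanced. Theorems 7, 11 and 12 bound this size.
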